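# Fast Insertions Force Slow Queries: Cell-Probe Lower Bounds for Online Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online indexes for binary codes, such as Hamming weight trees, absorb a new code with very few memory accesses. We prove that this has an unavoidable price at query time. Our bounds are unconditional and hold in the cell-probe model for adaptive, randomized structures with amortized insertion costs and unlimited space. Let cells have $\Theta(\log n)$ bits. For every fixed approximation factor and suitable codes of $O(\log n)$ bits, insertion time $t_u$ and query time $t_q$ satisfy $t_u\log(2t_ut_q)=\Omega(\log n)$. Thus constant insertion time forces polynomial query time. For exact Hamming or angular search on codes of $p=\omega(\log n)$ bits, if insertions read $o(p)$ bits and write $n^{o(1)}$ cells, then queries need $n^{1-o(1)}$ probes. For noisy queries to uniform codes of a suitable logarithmic length, with $O(1)$ reads and $n^{o(1)}$ writes per insertion, we determine both the optimal query exponent $\alpha$ and $1-\alpha$ up to constant factors. Improving the exponent of our exact-search trade-off by more than a constant factor would give a polynomial lower bound for static search.

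**Index Terms**—Nearest neighbor search, binary codes, online indexing, cell-probe lower bounds, hypercontractivity

## 1 Introduction

In online Nearest Neighbor Search (NNS), codes $x_1,\dots,x_n\in\{0,1\}^p$ arrive one at a time, and a query must be answered against all codes received so far. If only exact matches are wanted, hashing supports insertions and queries in constant expected time. How much harder it is to find close matches has been asked since Minsky and Papert [3].

Practical indexes keep insertions nearly as cheap as hashing. For codes of $O(\log n)$ bits, multi-index hashing [2] updates a constant number of tables. The Hamming Weight Tree (HWT) of Eghbali, Ashtiani and Tahvildari [1] makes $O(\log\log n)$ expected amortized probes. The query guarantees are much weaker. For radius $r$ and uniform data, the bound in [1] is $O(p\log p\,(\log n)^{4r})$, which exceeds the cost of linear scan well before $r$ reaches $\log n$.

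The motivating problem of [1] is to beat linear scan on a growing dataset. We study its limit: *how fast can queries be in any data structure whose insertions are this cheap?*

Let $t_u$ be the amortized number of probes per insertion, $t_w$ the amortized number of writes, and $t_q$ the number of probes per query. For cells of $\Theta(\log n)$ bits we prove the following.

1. **Approximate search.** For every fixed $c>1$ and a suitable $p=O(\log n)$, $c$-approximate search requires $2t_qt_u\ge n^{\Omega(1/t_u)}$. Query time is therefore polynomial when $t_u=O(1)$, and super-polylogarithmic when $t_u=o(\log n/\log\log n)$. If insertions *read* only $O(1)$ cells, then $t_qt_w=n^{\Omega(1)}$ however many cells they write.

2. **Exact search.** Suppose that $p\ge300\log n$ and that insertions read $ap$ bits on average. For $a\ge1$ we have $2t_qt_w\ge n^{\Omega(1/a)}$. For $a=o(1)$ and $p=\omega(\log n)$ we have $t_qt_w\ge n^{1-o(1)}$. Both bounds hold for the Hamming and the angular distance.

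3. **Dependence on the radius.** For $p=\lceil16\log n\rceil$ and $r\le p/4$, finding an $r$-neighbor requires $2t_qt_u\ge2^{\Omega(r/t_u)}$.

4. **Tightness.** Consider uniform codes of a suitable length $O(\log n)$, and queries having a fixed correlation $\rho$ with a stored code. With $O(1)$ reads and $n^{o(1)}$ writes per insertion, the optimal query exponent satisfies $\alpha/(1-\alpha)=\Theta(\rho^{-2}-1)$. A single hash table attains this order.

For codes of $O(\log n)$ bits, the bounds become trivial once an insertion may read $\Omega(\log n)$ cells. With that budget an online structure can repeatedly rebuild static ones, so a polynomial bound would also be a polynomial static bound (Section 5.2).

## 2 Background Review

The cell-probe model [4] charges only for memory accesses, so its lower bounds apply however the data are encoded. For static near neighbor search in near-linear space, the known query lower bounds are at most linear in $p$ [5], [6]. Larsen, Malkin, Weinstein and Yeo [7] proved an $\tilde\Omega(p\log n)$ dynamic bound for structures whose access pattern hides the operations. The recent general techniques of Ko [8] for dynamic Boolean problems reach $\tilde\Omega(\log^2n)$.

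Polynomial query bounds have required a structural restriction. They are known for locality-sensitive hashing [9], [10] and for list-of-points structures [11]. Similarly, the merging scheme of Bentley and Saxe [12] has lower bounds among black-box transformations of static structures [13].

The closest work is by Panigrahy, Talwar and Wieder [5]. Their Conjecture 1.7, specialized to the cube, predicts that $t_ut_q$ is polynomial in $n$. Their static bound confirms this when queries make $O(1)$ probes. They also prove it for *low-contention* structures, in which no cell is read by a large fraction of the queries. We prove it on the cube whenever insertions read $O(\log n)$ bits on average. This hypothesis limits a cost and places no condition on the access pattern. To our knowledge, no super-polylogarithmic query bound was known for general structures on $O(\log n)$-bit codes, even with $t_u=O(1)$.

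Our proof uses several existing ideas. Charging reads to the levels of a tree over time is the information transfer method of Pătraşcu and Demaine [14]. Describing written addresses by a Bloom filter comes from the work of Pătraşcu and Thorup [15], who proved that very fast updates force slow connectivity queries. Iacono and Pătraşcu [16] studied fast updates for external-memory dictionaries. Hypercontractivity is a standard tool in near neighbor lower bounds [5], [11].

The new steps are a reduction from an online index to a short filter for a block of codes, whose size depends only logarithmically on the number of writes, and a lower bound for such filters. Goswami, Pagh, Silvestri and Sivertsen [17] bound the size of distance-sensitive filters without false negatives. Our filters may miss almost all neighbors of a code, so they need a different argument.

## 3 Lower Bounds for Online Indexes

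Logarithms are in base two. Memory consists of $w$-bit cells with $w$-bit addresses, where $w$ is arbitrary. All operations have free access to a random string $R$ and to the number of codes inserted so far. The initial memory depends only on $R$. Any other information passes between operations through memory. We count reads and writes separately, and a write does not reveal the old content of the cell.

The hard input consists of independent uniform codes $x_1,\dots,x_n$. Let $nt_r$ and $nt_w$ bound the expected total numbers of reads and writes made while inserting them. We take $t_r\ge0$ and $t_w,t_q\ge1$. The usual update time $t_u$ bounds both $t_r$ and $t_w$.

For $0<\rho<1$, let $N_\rho(x)$ be the distribution obtained by flipping each bit of $x$ independently with probability $\delta=(1-\rho)/2$. We consider two problems. In both, for all $i\le\tau\le n$, a query $q\sim N_\rho(x_i)$ issued after $\tau$ insertions must read at most $t_q$ cells in expectation.

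- In *planted search*, this query must output $i$ with probability at least $2/3$.
- In *planted decision*, it must output YES with probability at least $2/3$. At every time, an independent uniform query must output YES with probability at most $10^{-6}$.

Probabilities are over the codes, the query and $R$. Define

$$A=1+\frac{t_rw}{\log n},\qquad \kappa=\rho^{-2}-1. \tag{1}$$

Put $t=\lceil100t_q\rceil$, and abort any query that attempts more than $t$ reads. By Markov's inequality, the success probability on planted queries remains at least $0.65$. We assume this has been done.

Let $\mu$ be the uniform measure on the cube. Norms of functions refer to $\mu$. The noise operator $T_\rho f(x)=\mathbb E_{q\sim N_\rho(x)}f(q)$ multiplies the Fourier character $\chi_S$ by $\rho^{|S|}$. We use the hypercontractive inequality [18, Chapters 9 and 10]:

$$\|T_\sigma f\|_s\le\|f\|_{s'}\quad\text{for }1<s'\le s\text{ and }0\le\sigma\le\sqrt{\tfrac{s'-1}{s-1}}. \tag{2}$$

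### 3.1 Removing a Block of Insertions

A *window* consists of $B$ consecutive *blocks*, each made of $M$ consecutive insertions. Fix a window ending at time $\tau$ and one of its blocks $I$. Write $X=(x_i)_{i\in I}$, and let $Z$ consist of $R$ and all other codes.

At any moment, a cell is *owned* by $I$ if its most recent write was made by an insertion in $I$. Define two sets.

- $C$ is the set of cells owned by $I$ at time $\tau$.
- $D$ is the set of (address, content) pairs of the cells that are read, while owned by $I$, by an insertion that follows $I$ within the window.

The *shadow memory* is obtained by running the insertions before $I$, skipping $I$, writing the pairs of $D$, and running the remaining insertions up to time $\tau$. For a given $I$, it is determined by $(Z,D)$. Each query $q$ at time $\tau$ has a *true run* on the true memory and a *shadow run* on the shadow memory.

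**Proposition 1.** *At time $\tau$, the two memories agree outside $C$. Hence the two runs of a query read the same addresses up to and including the first address in $C$. If there is no such address, they give the same output.*

**Proof.** Call a cell exceptional if it is currently owned by $I$ in the true execution and is not listed in $D$. Just after $I$, and after $D$ has been written, the memories differ only in exceptional cells. By the definition of $D$, no later insertion in the window reads an exceptional cell. By induction, both executions read the same values and make the same writes, and they continue to differ only in exceptional cells. At time $\tau$ these cells belong to $C$. □

A run *accepts* if it outputs an element of $I$ (for search) or YES (for decision). Let $Y$ and $\tilde Y$ be the sets of queries whose true run and shadow run, respectively, accept. Let $E$ be the set of queries whose true run reads a cell of $C$. Partition $E$ into sets $E_z$, for $z\in C$, according to the first such cell. Proposition 1 gives

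$$Y\subseteq\tilde Y\cup E,\qquad \tilde Y\subseteq Y\cup E. \tag{3}$$

We will select a set $C'\subseteq C$ of at most $2M$ cells, as a function of $I$, $X$ and $Z$. Let $h$ be an independent, uniformly random function from addresses to $\{1,\dots,2MB\}$, and put

$$F=\{q:\text{the shadow run of }q\text{ reads some }z\text{ with }h(z)\in h(C')\}.$$

By Proposition 1, $F\supseteq E_z$ for every $z\in C'$. Once $(I,Z,h)$ is fixed, the sets $\tilde Y$ and $F$ are determined by $D$ and $h(C')$. The number of possible sets $D$ with at most $d$ pairs is at most $(2^{2w}+1)^{d}\le2^{3wd}$.

**Proposition 2.** *If $I$ is a uniformly random block of the window, then $\mathbb E\mu(F)\le2t/B$. Also, $\mathbb E\mu(\tilde Y)\le2t/B$ for search, and $\mathbb E\mu(\tilde Y)\le2t/B+10^{-6}$ for decision.*

**Proof.** The sets $C$ of the $B$ blocks are disjoint, so a true run meets at most $t$ of them. Thus $\mathbb E\mu(E)\le t/B$.

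If $q\notin E$, its shadow run reads at most $t$ addresses, none of them in $C$. Each is hashed into $h(C')$ with probability at most $1/B$. This proves the bound on $F$.

For search, a true run accepts for at most one block, so $\mathbb E\mu(Y)\le1/B$. For decision, $\mathbb E\mu(Y)\le10^{-6}$. Now apply (3). □

### 3.2 Blocks of Size One

We begin with a single window in which every insertion is its own block. This already gives a nearly linear bound when $\rho^2A$ is small.

**Theorem 1 [Nearly Linear Bound].** *There is an absolute constant $C_0$ such that, for all $n\ge2$, all $p,w,\rho$ and all $0<\eta\le1$, every structure for planted search satisfies*

$$t_q\,t_w^{1+\eta}\ \ge\ C_0^{-1}\,n^{1-126\rho^2A/\eta}.$$

**Proof.** Take $M=1$, $B=\tau=n$ and $I=\{i\}$ for a uniform $i$. Put $\nu=N_\rho(x_i)$. Let $C'$ consist of one cell maximizing $\nu(E_z)$, or be empty if $C$ is empty. Set $U=\tilde Y\cup F$.

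Since $\mathbb E\nu(Y)\ge0.65$, we have $\nu(Y)\ge1/2$ with probability at least $0.3$. A cell has at most one owner when it is read, so $\mathbb E|D|\le t_r$. Also $\mathbb E|C|\le t_w$, and $\mathbb E\mu(U)\le4t/n$ by Proposition 2. By Markov's inequality, with probability at least $0.15$ we have all of

$$\nu(Y)\ge\tfrac12,\quad |C|\le20t_w,\quad |D|\le20t_r,\quad \mu(U)\le\varepsilon:=80t/n. \tag{4}$$

By (3), $Y$ is covered by $\tilde Y$ and the $|C|$ sets $E_z$. The set $U$ contains one of these with the largest $\nu$-measure. So (4) implies

$$T_\rho1_U(x_i)=\nu(U)\ge\theta:=1/(42t_w).$$

Fix $(i,Z,h)$ so that (4) has probability at least $0.15$ over the uniform code $x_i$. The sets $U$ that arise under (4) form a fixed family of size at most $2^{60wt_r}(2n+1)\le n^{60A}$.

Put $s=1+\eta/\rho^2$. For each $U$ in the family, Markov's inequality and (2) give

$$\Pr_x[T_\rho1_U(x)\ge\theta]\le\big(\varepsilon^{1/(1+\eta)}/\theta\big)^s.$$

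A union bound, together with $0.15\ge n^{-3A}$, yields

$$\varepsilon/\theta^{1+\eta}\ \ge\ n^{-63A(1+\eta)/s}\ \ge\ n^{-126\rho^2A/\eta}.$$

The left side is $O(t_qt_w^{1+\eta}/n)$. □

### 3.3 Filters for Large Blocks

Theorem 1 gives nothing when later insertions can afford to read a whole code, because $D$ may then reveal it. We will instead find a large block for which $D$ has few bits *per code*. This requires two tools. The first selects about two useful cells per code, however many were written.

**Proposition 3.** *Let $|I|=M$ and $|C|\le WM$ with $W\ge1$. Let $m_{iz}\ge0$ for $i\in I$ and $z\in C$, and put $\theta=1/(96W)$. Call $i$ heavy if $\sum_{z\in C}m_{iz}\ge1/8$. There is a set $C'\subseteq C$ with $|C'|\le2M$ such that fewer than $M/6$ heavy indices have $\sum_{z\in C'}m_{iz}<\theta$.*

**Proof.** Start with $C'=\emptyset$ and write $f_i=\sum_{z\in C'}m_{iz}$. Let $J$ be the set of heavy indices with $f_i<\theta$, and suppose that $|J|\ge M/6$. Each $i\in J$ has mass at least $1/16$ outside $C'$. Hence some $z\notin C'$ has

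$$\sum_{i\in J}m_{iz}\ge\frac{M/96}{WM}=\theta.$$

Add $z$ to $C'$. The potential $\sum_i\min(f_i,2\theta)$ grows by at least $\sum_{i\in J}\min(m_{iz},\theta)\ge\theta$. It never exceeds $2\theta M$, so the process stops within $2M$ steps. □

The second tool is the lower bound for filters. Say that $g:\{0,1\}^p\to\mathbb R$ *marks* $(x_1,\dots,x_M)$ if $\|g\|_2\le1/12$ and $T_\rho g(x_i)\ge1$ for at least $M/8$ indices $i$.

**Proposition 4.** *Let $\mathcal G$ be a fixed finite family of functions, let $k\ge0$ be an integer, and put $\Lambda=\sum_{j\le k}\rho^{2j}\binom pj$. The probability that some $g\in\mathcal G$ marks $M$ independent uniform codes is at most*

$$\frac{\Lambda^2}{M}+|\mathcal G|\,2^{M(1-\kappa(k+1)/64)}.$$

**Proof.** Write $T_\rho g=g_{\rm lo}+g_{\rm hi}$, where $g_{\rm lo}$ contains the Fourier terms of degree at most $k$.

*Low degrees.* We control these for all functions at once. Let $v(x)=(\rho^{|S|}\chi_S(x))_{|S|\le k}$. This vector has squared length $\Lambda$, and $\Sigma=\mathbb E\,vv^{\mathsf T}$ is diagonal with entries at most 1. For $\hat\Sigma=M^{-1}\sum_iv(x_i)v(x_i)^{\mathsf T}$, independence gives

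$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le\Lambda^2/M.$$

So, except with probability $\Lambda^2/M$, the operator norm of $\hat\Sigma$ is at most 2.

Assume this event. The value $g_{\rm lo}(x)$ is the inner product of $v(x)$ with the low-degree Fourier coefficients of $g$. Therefore every $g$ with $\|g\|_2\le1/12$ satisfies

$$\frac1M\sum_ig_{\rm lo}(x_i)^2\le2\|g\|_2^2\le\frac1{72}.$$

At most $M/18$ indices then have $g_{\rm lo}(x_i)\ge1/2$. If $g$ marks the codes, at least $M/8-M/18\ge M/16$ indices have $g_{\rm hi}(x_i)\ge1/2$.

*High degrees.* Fix $g$ with $\|g\|_2\le1/12$, and let $g^{>k}$ be its part of degree above $k$. Put $\lambda=\max(\rho,1/2)$ and $s=1+\lambda^2/\rho^2$. Since $T_\rho=T_{\rho/\lambda}T_\lambda$, inequality (2) gives

$$\|g_{\rm hi}\|_s\le\|T_\lambda g^{>k}\|_2\le\lambda^{k+1}/12.$$

Hence $\Pr_x[g_{\rm hi}(x)\ge1/2]\le\lambda^{(k+1)s}$.

We have $s\log(1/\lambda)\ge\kappa/4$. Indeed, for $\rho<1/2$ the left side is $1+1/(4\rho^2)$. For $\rho\ge1/2$ it is $\log(1+\kappa)$, which is at least $2\kappa/3$ because $\kappa\le3$.

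Thus $g_{\rm hi}(x_i)\ge1/2$ holds on a prescribed set of at least $M/16$ indices with probability at most $2^{-\kappa(k+1)M/64}$. Take a union bound over the index sets and over $\mathcal G$. □

### 3.4 The General Trade-off

**Theorem 2 [Insertion–Query Trade-off].** *For every $K\ge1$ there is $\beta>0$ such that the following holds for all $n\ge40^4$ and all $w$. If $\rho^2p\le K\log n$, then every structure for planted search or planted decision satisfies*

$$2t_qt_w\ \ge\ n^{\beta\min\{1,\ \kappa/A\}}.$$

**Proof.** Put $P=2t_qt_w$ and $B=\lceil2^{39}t\,t_w^2\rceil$. Then $B\le2^{45}P^2\le P^{47}$. If $B>\sqrt n$, then $P\ge n^{1/94}$ and we are done. Otherwise define

$$L=\Big\lfloor\frac{\log n}{2\log B}\Big\rfloor\ge\frac{\log n}{4\log B},\qquad M_0=\lfloor n/B^L\rfloor\ge\frac{\sqrt n}2.$$

We use only the first $M_0B^L\ge n/2$ insertions.

*Choosing the block size.* At level $\ell\in\{0,\dots,L-1\}$, divide these insertions into blocks of size $M_0B^\ell$ and windows of size $M_0B^{\ell+1}$. Suppose insertion $j$ reads a cell last written by insertion $i<j$. There is only one level at which $i$ and $j$ lie in different blocks of the same window. The read can contribute to a set $D$ only at that level, and only for the block containing $i$.

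Consequently, at some level the expected sum of $|D|$ over all blocks is at most $nt_r/L$. Let $M$ be the block size at that level, and let $I$ be a uniformly random block of it. There are at least $n/(2M)$ blocks, so

$$\mathbb E|D|\le2Mt_r/L,\qquad \mathbb E|C|\le2Mt_w.$$

*Building a marking function.* Put $\nu_i=N_\rho(x_i)$, $W=40t_w$ and $\theta=1/(96W)$. If $|C|\le WM$, choose $C'$ by Proposition 3 with $m_{iz}=\nu_i(E_z)$. Otherwise take $C'=\emptyset$.

The average $y=M^{-1}\sum_{i\in I}\nu_i(Y)$ has expectation at least $0.65$, so $y\ge1/2$ with probability at least $0.3$. By Proposition 2 and four applications of Markov's inequality, with probability at least $0.1$ we have all of

$$\begin{gathered}y\ge\tfrac12,\qquad |C|\le WM,\qquad |D|\le40Mt_r/L,\\ \mu(F)\le40t/B,\qquad \mu(\tilde Y)\le40t/B+2\cdot10^{-5}.\end{gathered} \tag{5}$$

We claim that under (5), the function

$$g=8\cdot1_{\tilde Y}+\theta^{-1}1_F$$

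marks $X$. First,

$$\|g\|_2\le8\sqrt{2.1\cdot10^{-5}}+3840\sqrt{40\cdot2^{-39}}<1/12.$$

Next, $y\ge1/2$ implies that at least $M/3$ indices have $\nu_i(Y)\ge1/4$. By (3), each of them either has $\nu_i(\tilde Y)\ge1/8$ or is heavy. By Proposition 3, fewer than $M/6$ heavy indices have $\nu_i(F)<\theta$. Therefore at least $M/6$ indices satisfy

$$T_\rho g(x_i)=8\nu_i(\tilde Y)+\nu_i(F)/\theta\ge1,$$

which proves the claim.

*Counting the functions.* Fix $(I,Z,h)$ so that (5) has probability at least $0.1$ over $X$. The codes in $X$ are still independent and uniform. Let $\mathcal G$ be the family of all functions $g$ that arise from values of $X$ satisfying (5).

Each such function is determined by $D$ and by $h(C')$, a subset of $\{1,\dots,2MB\}$ of size at most $2M$. Thus

$$\log|\mathcal G|\le\frac{120wMt_r}{L}+2M\log(eB)\le480AM\log B. \tag{6}$$

*Applying the filter bound.* Let $u=1/(32K)$ and $k=\lfloor\log n/(16\log(32K))\rfloor$. Then

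$$\Lambda\le u^{-k}(1+u\rho^2)^p\le n^{1/16}e^{(\log n)/32}\le n^{1/8},$$

and so $\Lambda^2/M\le2n^{-1/4}\le0.05$. Some $g\in\mathcal G$ marks $X$ with probability at least $0.1$. Proposition 4 and (6) now give

$$2^{M(480A\log B+1-\kappa(k+1)/64)}\ge0.05\ge2^{-M}.$$

It follows that

$$\frac{\kappa\log n}{1024\log(32K)}\le480A\log B+2\le482\cdot47\,A\log P.$$

This proves the theorem with $\beta=\Omega(1/\log(32K))$. □

Theorem 2 also holds if all operations share a free cache of $O(\sqrt n)$ bits. We append to $D$ the content of the cache at the end of $I$, which adds $O(M)$ to (6). Since $w$ is arbitrary, the theorem therefore covers disk-based indexes with pages of $w$ bits and a cache of this size.

## 4 Hamming and Angular Nearest Neighbor Search

We now turn to the usual worst-case problems. For every fixed insertion sequence and query, a structure must be correct with probability at least $3/4$ and meet its cost bounds in expectation. A search returns the arrival index of the neighbor. Throughout, $n$ is sufficiently large and the implied constants are absolute.

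**Theorem 3 [Approximate Search].** *Let $1<c\le(\log n)/20$. There are $p=O(c^2\log n/(c-1)^2)$ and $r$ such that every online structure distinguishing nearest distance at most $r$ from nearest distance above $cr$ satisfies*

$$\log(2t_qt_w)=\Omega\Big(\min\Big\{1,\frac{c}{(c-1)^2A}\Big\}\log n\Big).$$

**Proof.** Set $\gamma=(c-1)/(8c^2)$ and $\delta=1/(2c)-2\gamma$. Then $\rho=(1-1/c)(1+1/(2c))$. Hence $(c-1)/c\le\rho\le12c\gamma$ and $1-\rho\ge1/(2c)$, which give $\kappa\ge2c/(9(c-1)^2)$. Take $p=\lceil150\rho^{-2}\log n\rceil$ and $r=(\delta+\gamma)p$, so that $cr=(1/2-c\gamma)p$.

By Chebyshev's inequality, a planted query is farther than $r$ from its source with probability at most $\delta/(\gamma^2p)\le72c/(150\log n)\le1/40$. By Hoeffding's inequality, a uniform query is within $cr$ of some code with probability at most $ne^{-\rho^2p/72}\le1/n$.

A majority vote over a constant number of independent copies reduces the structure's error to $10^{-7}$. This changes the costs and the word size by constant factors. The resulting structure solves planted decision, and Theorem 2 applies with $K=151$. □

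**Theorem 4 [Exact Search].** *Let $p\ge300\log n$. Consider an online structure for exact NNS under the Hamming or the angular distance, with $t_rw\le ap$. Put $b=a+(\log n)/p$. Then*

$$2t_qt_w\ge n^{\Omega(\min\{1,1/b\})}\qquad\text{and}\qquad t_qt_w^2=\Omega\big(n^{1-O(b)}\big).$$

*If $b\le1$, then also $t_qt_w=\Omega\big(n^{1-O(\sqrt b)}\big)$.*

**Proof.** For the Hamming distance, take $\rho^2=64(\log n)/p$, which is at most $1/2$. Apply Hoeffding's inequality at the threshold $(1/2-\rho/4)p$. It shows that the source of a planted query is its unique nearest code, except with probability $ne^{-\rho^2p/8}\le1/n$. The structure therefore solves planted search.

We have $A\le bp/\log n$ and $\kappa\ge1/(2\rho^2)$. So $\kappa/A\ge1/(128b)$ and $\rho^2A\le64b$. The first bound follows from Theorem 2, and the second from Theorem 1 with $\eta=1$. For the third, we may assume $t_w\le n$ and take $\eta=\sqrt b$.

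For the angular distance, put $p'=\lfloor p/2\rfloor$. Encode $x\in\{0,1\}^{p'}$ as $x$ followed by its complement, with a final zero if $p$ is odd. The cosine of the angle between the encodings of $x$ and $q$ is $1-\|x-q\|_1/p'$. Angular search thus solves Hamming search at length $p'\ge128\log n$, where the argument above still applies. The parameter $b$ grows by a factor of at most 3. □

**Theorem 5 [$r$-Neighbor Search].** *Let $p=\lceil16\log n\rceil$ and $1\le r\le p/4$. Every online structure that finds a code within distance $r$, whenever one exists, satisfies $2t_qt_w\ge2^{\Omega(r/A)}$.*

**Proof.** Take $\delta=r/(20p)$. By Markov's inequality, a planted query is within $r$ of its source with probability at least $0.95$. Some other code is within $p/4$ with probability at most $ne^{-p/8}\le1/n$. The structure therefore solves planted search, with $\kappa\ge4\delta\ge r/(85\log n)$. Apply Theorem 2 with $K=17$. □

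## 5 Tightness of the Bounds

### 5.1 Comparison with a Single Hash Table

Fix $\rho\in(0,1)$ and a constant $t_0\ge1$. Let $p=\lceil64\rho^{-2}\log n\rceil$ and $w=\lceil2\log n\rceil$. Define $\alpha^*$ as the infimum of the exponents $\alpha$ for which planted search can be solved with $t_r\le t_0$, $t_w=n^{o(1)}$ and $t_q\le n^{\alpha+o(1)}$.

**Theorem 6 [Optimal Query Exponent].** *With an absolute implied constant,*

$$\Omega(\kappa/t_0)\ \le\ \frac{\alpha^*}{1-\alpha^*}\ \le\ 2\kappa.$$

The upper bound uses Elias's bucketing scheme, studied by Rivest [19], with random centers. We include its analysis for completeness.

**Proof.** For the lower bound, we have $A\le4t_0$. Theorem 2 gives $\alpha^*=\Omega(\min\{1,\kappa/t_0\})$, which suffices when $\kappa\le t_0$. Otherwise $\alpha^*=\Omega(1)$, and Theorem 1 gives $1-\alpha^*=O(\rho^2t_0)=O(t_0/\kappa)$.

For the upper bound, let $H$ be the binary entropy function and put

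$$\varphi(v)=1-H\Big(\frac{1-v}2\Big)=\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)\ln2}.$$

Let $u\in(0.77,0.79)$ solve $\varphi(u)=1/2$, and put $m=2\lceil\log n\rceil$. Use $R$ to choose $nm^2$ independent uniform centers in $\{0,1\}^m$.

An insertion stores its code and adds it to the linked list of the center nearest to its first $m$ bits, breaking ties by index. It reads one cell and writes $O(p/w)$ cells. A query scans the lists of all centers within distance $\Delta=(1-\rho u)m/2+m^{2/3}$ of its own prefix, and returns the nearest code found.

A ball of radius $\lceil(1-u)m/2\rceil$ has measure at least $2^{-m/2}/(m+1)$. So with probability $1-o(1)$, the source's prefix is within this radius of its center. The query's prefix then has expected distance at most $(1-\rho u)m/2+1$ from that center. By Hoeffding's inequality, the source is found with probability $1-o(1)$. As in Theorem 4, it is also the unique nearest code with probability $1-o(1)$.

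A ball of radius $\Delta$ has measure $n^{-2\varphi(\rho u)+o(1)}$. The query is uniform and independent of the centers and of the other codes. The expected cost is therefore $n^{\alpha+o(1)}$ with $\alpha=1-2\varphi(\rho u)$. The series for $\varphi$ and the inequality $1-\rho^{2j}\le j(1-\rho^2)$ give

$$1-\alpha\ge\frac{\rho^2u^2}{\ln2}\ge0.85\rho^2,\qquad \alpha\le(1-\rho^2)\,u\varphi'(u)\le1.23(1-\rho^2).$$

Hence $\alpha/(1-\alpha)\le2\kappa$. □

### 5.2 Comparison with Static Search

The following application of the Bentley–Saxe method [12] limits how far Theorem 4 can be improved without progress on static lower bounds.

**Proposition 5.** *Let $w=\lceil2\log n\rceil$ and $w\le p\le n^{o(1)}$. Suppose static exact NNS on any $N\le n$ codes can be solved with $O(Np/w)$ cells and $t_s$ probes. Then, for every fixed integer $j\ge1$, online exact NNS can be solved with*

$$t_r,t_w=O(jp/w),\qquad t_q=O\big(jn^{1/j}(t_s+p/w)\big).$$

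**Proof.** Store the codes in an array. Write the current size in base $d=\lceil n^{1/j}\rceil$. For each position $\ell$, keep as many static structures of size $d^\ell$ as the corresponding digit indicates, and rebuild whenever a carry occurs. Each code takes part in at most $j+1$ builds. Since computation is free, each build costs $O(p/w)$ probes per code. A query consults all $O(jd)$ structures and compares the true distances of their answers. It is correct whenever a structure holding a nearest code answers correctly. □

These structures have $b=O(j)$. So if the exponent $\Omega(1/b)$ in Theorem 4 could be replaced by $\omega(1/b)$ as $b\to\infty$, a large constant $j$ would give $t_s=n^{\Omega(1)}$. No such bound is known for any explicit static problem with queries of $n^{o(1)}$ bits. See [8] for a discussion of this barrier.

## 6 Conclusion

We have shown that the amount of memory an online index reads during insertions limits how fast it can answer nearest neighbor queries, unless it compensates with very many writes. With $n^{o(1)}$ writes and a constant number of word reads per insertion, approximate search needs polynomial query time. On uniform codes, the query exponent of one hash table is then optimal up to a constant factor. With $n^{o(1)}$ writes and reads amounting to a vanishing fraction of one code, exact search on codes of $\omega(\log n)$ bits needs $n^{1-o(1)}$ probes.

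The conjecture of [5] for arbitrary insertion costs remains open on the cube. Two narrower questions are the exact constant in Theorem 6, and whether the dependence on $A$ in Theorem 5 can be improved when $r$ is much smaller than $\log n$.
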